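# The Price of Index Strategies in Distribution-Free Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An index strategy scores each of $k$ hypotheses from that hypothesis's own samples and tests the one with the best score. Fong's $\gamma$-IE strategies are examples. We ask how close any index strategy can come to optimal probably approximately optimal (PAO) selection when utilities are known only to lie in $[-1,0]$. The comparison is made on each problem with a unique best hypothesis, as the error probability tends to zero. For the number of samples, the best achievable worst-case ratio to the optimum is $\Theta((k/\ln k)^{2/3})$ whenever the tolerance is at most $k^{-3}$. It is attained by a variant of $\gamma$-IE with empirical-likelihood intervals and $\gamma\approx 1+(\ln k/k)^{1/3}$. For the sampling cost, meaning total negative utility, the best ratio tends to exactly $k$ as the tolerance shrinks. The ratio $k$ is attained by spending equally on all hypotheses. The lower bounds allow arbitrary scores and arbitrary termination conditions.

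## 1 Introduction

A learner that chooses among hypotheses by experiment must decide at every step which one to test. Fong (1995) proposed the $\gamma$-IE strategies, which add $\gamma$ confidence radii to each estimated utility and test the hypothesis with the largest sum. He proved a common worst-case sample bound for all $\gamma\ge1$, and found experimentally that no single $\gamma$ minimizes the cost on every problem. He asked which tradeoff should be used when, and pointed out that his family is a small part of the space of possible heuristics.

We study the limits of a much larger space. We allow any score computed from a hypothesis's own observations, together with any termination condition. For Gaussian utilities of equal variance, this restriction costs only a constant factor at high confidence (Jamieson et al 2014, Degenne et al 2019). For bounded utilities and a known horizon, such scores achieve asymptotically optimal regret (Garivier et al 2022). One might therefore expect a good score to be nearly optimal in Fong's distribution-free selection problem too.

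We show that it is not. The table gives the best worst-case ratio to the optimum, in the high-confidence sense defined in section 2.

| Objective | Best ratio | Tolerance needed for the lower bound | Attained by |
|---|---|---|---|
| sample size | $\Theta((k/\ln k)^{2/3})$ | $\epsilon\le k^{-3}$ | likelihood $\gamma$-IE |
| sampling cost | $k$ | $\epsilon\to0$ | equal spending |

The obstacle is transitivity. An index strategy orders the samples of any two hypotheses in the same way whatever other hypotheses are present. We construct problems whose efficient solutions require a cyclic order.

## 2 The Selection Problem and its Benchmark

It is convenient to work with costs, which are negative utilities. A *problem* consists of laws $\nu_1,\dots,\nu_k$ on $[0,1]$ with means $m_i\in(0,1)$, where $k\ge2$. Testing hypothesis $H_i$ reveals the next term of an i.i.d. stream with law $\nu_i$, and the streams are independent.

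Fix $0<\epsilon\le1/2$. Hypothesis $H_g$ is *$\epsilon$-optimal* if $m_g\le\min_i m_i+\epsilon$. An algorithm is *PAO* if on every problem it returns an $\epsilon$-optimal hypothesis with probability at least $1-\delta$. We write $L=\ln(1/\delta)$.

Let $N_i$ be the number of samples taken from $H_i$. The *sample size* of a run is $\sum_iN_i$ and its *cost* is $\sum_i m_iN_i$. Both are infinite if the run never ends. By Wald's identity, the cost has the same expectation as the sum of the observations.

An *index algorithm* assigns to each $H_i$ an extended real number, its index, and always samples the hypothesis with the smallest index. Ties go to the smallest label. The index of $H_i$ may be any function of the observations of $H_i$, the label $i$, the parameters $k,\epsilon,\delta$, and a random seed shared by all hypotheses. It may not depend on other hypotheses' observations or on the global time. The decision to stop and the answer may use all the data.

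For a law $\nu$ on $[0,1]$ and a real $x$, define

$$K^+(\nu,x)=\inf_{\text{mean}(\lambda)\ge x}\mathrm{KL}(\nu,\lambda),\qquad K^-(\nu,x)=\inf_{\text{mean}(\lambda)\le x}\mathrm{KL}(\nu,\lambda),$$

where $\lambda$ ranges over laws on $[0,1]$ and $\inf\emptyset=\infty$. A vector $n\in(0,\infty)^k$ is a *certificate for $H_g$* if

$$n_gK^+(\nu_g,x+\epsilon)+n_jK^-(\nu_j,x)\ge1\qquad\text{for all }j\ne g\text{ and all }x. \tag{1}$$

Our benchmarks are

$$S^*=\inf\sum_in_i,\qquad C^*=\inf\sum_im_in_i,$$

with the infima taken over all certificates for all $g$. Proposition 5 confirms that $S^*L$ and $C^*L$ are the optimal sample size and cost. By monotonicity of $K^\pm$, a sufficient condition for (1) is that some single threshold $x$ satisfies

$$n_gK^+(\nu_g,x)\ge1\quad\text{and}\quad n_jK^-(\nu_j,x)\ge1\ \text{ for all } j\ne g. \tag{2}$$

A PAO algorithm is *$\rho$-competitive in sample size* if, for every problem with a unique optimal hypothesis and every $\rho'>\rho$, the probability that the sample size exceeds $\rho'S^*L$ tends to zero as $\delta\to0$. Competitiveness in cost is defined in the same way using $C^*$.

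## 3 PAO Algorithms for Bounded Costs

This section collects the tools we need. They are standard, and section 6 gives their sources.

### 3.1 Estimates of the Divergences

**Proposition 1 (Honda & Takemura 2010)** *If $Y$ has law $\nu$ on $[0,1]$ and $0<x<1$, then*

$$K^-(\nu,x)=\max_{0\le t\le 1/x}E\ln(1+t(Y-x)),\qquad K^+(\nu,x)=\max_{0\le t\le1/(1-x)}E\ln(1-t(Y-x)).$$

Suppose $\nu$ has mean $m\in(0,1)$. Then $K^-(\nu,\cdot)$ is convex, finite and hence continuous on $(0,\infty)$. It vanishes on $[m,\infty)$, tends to infinity as $x\downarrow0$, and is infinite for $x\le0$. Symmetric statements hold for $K^+$.

**Proposition 2** *Let $\nu$ have mean $m\in(0,1)$ and variance $V$. Let $d>0$ and $0<x<1$.*

*(a) $K^\pm(\nu,m\pm d)\ge d^2/(4(V+d))$.*

*(b) If $V\ge2d$, there are laws $\lambda$ with means $m+d$ and $m-d$ such that $\mathrm{KL}(\nu,\lambda)\le d^2/V$.*

*(c) If $m+d<1$, some law $\lambda$ with mean $m+d$ has $\mathrm{KL}(\nu,\lambda)\le d/(1-m-d)$. If $m-d>0$, some law $\lambda$ with mean $m-d$ has $\mathrm{KL}(\nu,\lambda)\le d/(m-d)$.*

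*(d) If $\nu$ is a point mass and $x>m$, then $K^+(\nu,x)\ge x-m$. If $\nu$ is supported on $[z,1]$ with $z>0$, then $K^-(\nu,x)\ge\ln(z/x)$. If $\nu$ has an atom of mass $q$ at $v>0$, then $K^-(\nu,x)\ge q\ln(qv/(ex))$.*

**Proof:** We use $\ln(1+w)\ge w-w^2$ for $w\ge-1/2$. For (a), take $t=d/(2(V+d))$ in proposition 1. For (b), give $\lambda$ the density $1\pm d(Y-m)/V$ with respect to $\nu$. For (c), mix $\nu$ with a point mass at $1$ or at $0$. For (d), take $t=1/(1-x)$, $t=1/x$ and $t=q/x$ respectively. In the last case the expectation is at least $(1-q)\ln(1-q)+q\ln(qv/x)$, and $(1-q)\ln(1-q)\ge-q$. □

### 3.2 A Termination Condition

Let $\hat\nu_i$ and $\hat m_i$ be the empirical law and mean of $H_i$, and put $b(N)=\ln(4kN^2(N+1))$. The empirical-likelihood confidence limits are

$$\ell_i=\inf\{x:N_iK^-(\hat\nu_i,x)\le L+b(N_i)\},\qquad u_i=\sup\{x:N_iK^+(\hat\nu_i,x)\le L+b(N_i)\}.$$

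Once every hypothesis has been sampled, our algorithms return $H_g$ as soon as either of the following holds.

- **(T1)** $u_g-\epsilon\le\ell_j$ for all $j\ne g$.
- **(T2)** $N_gK^+(\hat\nu_g,x+\epsilon)+N_jK^-(\hat\nu_j,x)\ge L+b(N_g)+b(N_j)$ for all $j\ne g$ and all $x$.

In almost sure statements, the same streams are used for every $\delta$.

**Proposition 3 (Termination Condition)**

*(a) Under any sampling strategy, the probability of a wrong answer is at most $\delta$.*

*(b) Both $u_i-\hat m_i$ and $\hat m_i-\ell_i$ are at most $\sqrt{(L+b(N_i))/(2N_i)}$. Hence, for fixed $k$ and $\epsilon$, there is $N_0=O(L)$ such that (T1) holds for some $g$ whenever all $N_i\ge N_0$.*

*(c) For each finite $M$, almost surely $\min\{K^\pm(\hat\nu_i,x),M\}\to\min\{K^\pm(\nu_i,x),M\}$ uniformly in $x$ as $N_i\to\infty$. Hence, if $n$ is a certificate and each $N_i/L$ has a finite limit larger than $n_i$, then (T2) holds for all large $L$.*

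**Proof:** (a) Put $w=tm$ in proposition 1. For $N$ observations with true mean $m$,

$$e^{NK^-(\hat\nu,m)}=\max_{0\le w\le1}\prod_{r\le N}(1-w+wY_r/m).$$

The product is a nonnegative combination of the functions $w^a(1-w)^{N-a}$. Each of these is at most $N+1$ times its integral over $[0,1]$. For fixed $w$ the product has expectation $1$, so $Ee^{NK^-(\hat\nu,m)}\le N+1$. The same holds for $K^+$. By Markov's inequality, the probability that some confidence limit is ever wrong is at most $2k\sum_N\delta/(4kN^2)<0.83\,\delta$.

If (T2) returns a wrong $H_g$, take an optimal $H_j$ and $x=m_j$. Then

$$N_gK^+(\hat\nu_g,m_g)+N_jK^-(\hat\nu_j,m_j)\ge L+b(N_g)+b(N_j).$$

By independence of the streams and a union bound over $g,N_g,N_j$, this has probability at most $k\delta(\pi^2/(24k))^2<0.09\,\delta$.

(b) This follows from Pinsker's inequality. For the second claim, take $g$ with the smallest $\hat m_g$.

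(c) Fix $x\in(0,1)$. The objective for $K^-$ in proposition 1 is concave and vanishes at $t=0$. So restricting to $t\le(1-\kappa)/x$ retains at least a fraction $1-\kappa$ of the maximum. On this range the integrand is bounded and Lipschitz in $t$, so the strong law holds uniformly. Letting $\kappa\to0$ gives convergence at $x$. The truncated functions are monotone with a continuous limit, so they converge uniformly. The case of $K^+$ is symmetric. Finally, (1) remains true after truncation at $M=\max_i1/n_i$, which gives the last claim. □

### 3.3 What Every Algorithm Must Sample

**Proposition 4** *Let the problems $\nu$ and $\lambda$ differ only on a set $A$ of labels, and suppose $H_g$ is not $\epsilon$-optimal in $\lambda$. Let $q_i>0$ satisfy $\sum_{i\in A}q_i\mathrm{KL}(\nu_i,\lambda_i)<1$. Then the probability under $\nu$ of returning $H_g$ with $N_i<q_iL$ for all $i\in A$ tends to zero as $\delta\to0$, uniformly over PAO algorithms.*

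**Proof:** Write the sum as $1-2\kappa$. By the strong law, with probability tending to one, the log-likelihood ratio of $\nu$ to $\lambda$ is at most $(1-\kappa)L$ for all counts $N_i<q_iL$ simultaneously. This event concerns only the streams. The probability under $\nu$ of returning $H_g$ with such a log-likelihood ratio is at most $e^{(1-\kappa)L}\delta=e^{-\kappa L}$. □

**Proposition 5** *Let $\kappa>0$ and let $\delta\to0$. On each problem, every PAO algorithm has sample size at least $(1-\kappa)S^*L$ with probability tending to one. For any finite family of problems, a single PAO algorithm has sample size at most $(1+\kappa)S^*L$ on each member with probability tending to one. The same statements hold for the cost and $C^*$.*

**Proof:** Suppose a run uses less than the first bound. Round each $N_i/L$ strictly upward to a fine fixed grid. The result is one of finitely many vectors $q$, none of which is a certificate. For each such $q$ and each answer $g$, the failure of (1) and the continuity of $K^\pm$ supply a problem $\lambda$ to which proposition 4 applies.

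For the second claim, sample each hypothesis $\lceil\sqrt L\rceil$ times and select the member of the family closest to the empirical distribution functions. This choice is correct with probability tending to one. Raise the counts to slightly more than $n_iL$, where $n$ is a nearly optimal certificate for that member. If neither (T1) nor (T2) holds, continue in round-robin order. Proposition 3 completes the proof. □

## 4 The Sample Complexity of Index Strategies

### 4.1 The Issue

Fix the seed and the streams. Define the *key* of the $N$-th sample of $H_i$ to be the pair

$$\Big(\max_{0\le r<N}\{\text{index of }H_i\text{ after }r\text{ samples}\},\ i\Big),$$

and order keys lexicographically. A key does not depend on the streams of the other hypotheses.

**Proposition 6** *If a run takes the $N$-th sample of $H_i$ but not the $N'$-th sample of $H_j$, where $j\ne i$, then the former has the smaller key.*

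**Proof:** Let the maximum defining the first key be attained at $r$. When sample $r+1$ of $H_i$ was taken, $H_j$ had fewer than $N'$ samples and lost the comparison. The index of $H_j$ at that moment is one of the terms in the maximum defining the second key. □

In both lower bounds we give each relevant law a *quota* $q$. A hypothesis with that law *fills its quota* if it is sampled at least $qL$ times. Its *quota key* is the key of its sample number $\lceil qL\rceil$.

Each hard problem has one *target* and one or more *decoys*. Filling the quotas of the decoys is expensive, so an efficient index must put the target first. The decoy law of each problem is the target law of the next, and the problems form a cycle.

### 4.2 A Lower Bound for Every Index Strategy

**Theorem 7** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, some finite family of problems with unique optima has the following property. If $\epsilon\le k^{-3}$ and $\delta$ is small enough in terms of $k$, then every PAO index algorithm, on some member of the family, satisfies*

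$$\sum_iN_i\ge c\Big(\frac{k}{\ln k}\Big)^{2/3}S^*L\qquad\text{and}\qquad\sum_im_iN_i\ge c\Big(\frac{k}{\ln k}\Big)^{2/3}C^*L$$

*with probability at least $1/5$.*

Since the family is finite, one member is hard along a sequence $\delta\to0$. The theorem therefore bounds the competitive ratio. It also bounds the ratio in expectation.

**Proof:** Put

$$\eta=(\ln k/k)^{1/3},\qquad z=1/k,\qquad p=1/k^2,\qquad \Delta=\eta p.$$

Then $\Delta>\epsilon$. Let $B$ equal $1/2$ with probability $2p$ and $0$ otherwise. It has mean $p$ and variance between $p/4$ and $p/2$. We use three laws, each with one or two perturbations.

| Law | Mean | Perturbations and their means | Bound on KL |
|---|---|---|---|
| $U=z+B$ | $z+p$ | $U^-$: $z+\Delta$ | $2p\ln(1/\eta)$ |
| $W=z-p+B$ | $z$ | $W^+$: $z+2\Delta$, and $W^-$: $z-3\Delta$ | $36\eta^2p$ |
| $D=z-\Delta$ | $z-\Delta$ | $D^+$: $z+2\Delta$ | $4\eta p$ |

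The law $U^-$ is obtained by replacing the probability $2p$ by $2\Delta$. The laws $W^\pm$ come from proposition 2(b), and $D^+$ comes from proposition 2(c). Let each quota be one third of the reciprocal of the last column:

$$q_U=\frac1{6p\ln(1/\eta)},\qquad q_W=\frac1{108\eta^2p},\qquad q_D=\frac1{12\eta p}.$$

The family consists of all labelings of the following three problems. In each, the hypothesis listed first is the only $\epsilon$-optimal one.

| | Hypotheses | Target | Decoys | Threshold $x$ |
|---|---|---|---|---|
| I | one $W$, one $U$, and $k-2$ constants $2z$ | $U$ | the $W$ | $z+p/2$ |
| II | one constant $z-2\Delta$, one $W$, and $k-2$ copies of $D$ | $W$ | the $D$'s | $z-3\Delta/2$ |
| III | one $D$ and $k-1$ copies of $U$ | $D$ | the $U$'s | $z-\Delta/2$ |

*The decoys are expensive.* Apply (2) at the listed thresholds, using proposition 2(a) and (d).

- In I, it suffices to give $16/p$ to each of $W$ and $U$, and $2$ to each constant. So $S^*=O(1/p)$.
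- In II, give $2/\Delta$ to the optimal hypothesis, $2/(\eta^2p)$ to $W$, and $2z/\Delta$ to each $D$. So $S^*=O(1/(\eta^2p))$.
- In III, give $2/\Delta$ to $D$ and $2z/\Delta$ to each $U$. So $S^*=O(1/(\eta p))$.

The total quota of the decoys, divided by $S^*$, is therefore

$$\Omega(\eta^{-2}),\qquad\Omega(k\eta),\qquad\Omega\big(k\eta/\ln(1/\eta)\big) \tag{3}$$

in the three problems. All three are $\Omega(\eta^{-2})$, because $k\eta=\eta^{-2}\ln k$.

*Some quota must be filled.* Fix a labeled problem and one of its decoys. The optimal hypothesis ceases to be $\epsilon$-optimal if we substitute $W^+$ and $U^-$ in I, $W^-$ in II, or $D^+$ and $U^-$ in III. These substitutions affect only the target and the chosen decoy. The sum in proposition 4 is at most $2/3$. Thus, except with probability $o(1)$, a run that stops has filled the quota of the target or of that decoy. If the decoy has the smaller quota key, proposition 6 shows that the decoy's quota is filled in either case.

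*Some decoy comes first.* Choose three distinct labels uniformly at random, and give them streams with laws $U$, $W$ and $D$. Their quota keys are totally ordered. So at least one of the events

$$W\text{ before }U,\qquad D\text{ before }W,\qquad U\text{ before }D$$

has probability at least $1/3$. Take problem I, II or III accordingly, and label it uniformly at random. The quota keys of its target and a random decoy have the same joint law as the corresponding two keys above.

Let $F$ be the fraction of decoys that fill their quotas, with $F=1$ if the run never stops. We have shown that $EF\ge1/3-o(1)$. For small $\delta$ it follows that $P(F\ge1/10)\ge1/5$, and some fixed labeling has the same property. Now (3) gives the bound on sample size. All means lie in $[z/2,2z]$, so the bound on cost follows with $c$ reduced by a factor of $4$. □

### 4.3 The Likelihood $\gamma$-IE Strategy and its Sample Complexity

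Let $\eta=(\ln k/k)^{1/3}$ as before, and put $\gamma=1/(1-\eta)$.

> **Likelihood $\gamma$-IE Strategy:** *The index of $H_i$ is $-\infty$ while $N_i<\sqrt L$. After that it is*
> $$I_i=\hat m_i-\max\{\gamma(\hat m_i-\ell_i),\ \epsilon\}.$$

Taking $\gamma>1$ makes an inferior hypothesis clear a slightly more demanding threshold than necessary. For a law such as $U$ above, a small change of threshold can greatly increase the number of samples needed. The next proposition limits that increase.

**Proposition 8** *Let $0<\eta\le e^{-20}$. Let $\nu$ have mean $m\in(0,1)$, let $0<y<m$, and put $d=m-y$. If $y-4\eta d\le x<y$, then either*

$$K^-(\nu,y)\ge\tfrac12K^-(\nu,x),$$

*or else*

$$x\le\eta\quad\text{and}\quad K^-(\nu,y)\ge\tfrac14d\ln(1/\eta).$$

**Proof:** First suppose $x>0$. Put $Z=Y-x$ and $f(t)=E\ln(1+tZ)$. Let $t^*$ maximize the concave function $f$ on $[0,1/x]$. For $t$ in this interval, the number $t'=t/(1+t(y-x))$ lies in $[0,1/y]$, and

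$$1+tZ=(1+t(y-x))(1+t'(Y-y)).$$

Proposition 1 therefore gives

$$K^-(\nu,y)\ge f(t)-4\eta d\,t. \tag{4}$$

For $0\le t<T<t^*$, put $\alpha=(T-t)/(T(1+t))\in[0,1]$. Since $Z\le1$,

$$\frac Z{1+tZ}-\alpha Z-(1-\alpha)\frac Z{1+TZ}=\frac{\alpha tT\,Z^2(1-Z)}{(1+tZ)(1+TZ)}\ge0.$$

Take expectations. Since $EZ\ge d$ and $f'(T)\ge0$, we get $f'(t)\ge\alpha d$. For $t\le T/2$ this is at least $d/(2(1+t))$. As $f$ is nondecreasing on $[0,t^*]$, integration gives

$$f(T)\ge\tfrac d2\ln(1+T/2)\qquad(0\le T\le t^*). \tag{5}$$

If $t^*\ge1/\eta$, then $x\le\eta$. Using (4) and (5) at $1/\eta$,

$$K^-(\nu,y)\ge\tfrac d2\ln\tfrac1{2\eta}-4d\ge\tfrac d4\ln\tfrac1\eta.$$

If $t^*<1/\eta$, concavity gives $\ln(1+t^*/2)\ge\eta t^*\ln(1+1/(2\eta))\ge16\eta t^*$. Then $f(t^*)\ge8\eta d\,t^*$ by (5), and (4) at $t^*$ gives the first alternative.

Finally, suppose $x\le0$. Apply the case already proved to some $x'\in(0,y)$ so small that $K^-(\nu,x')>2K^-(\nu,y)$. The second alternative must hold. □

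**Theorem 9** *For all sufficiently large $k$ and all $0<\epsilon\le1/2$, the likelihood $\gamma$-IE strategy with the termination condition of section 3.2 is PAO and is $O((k/\ln k)^{2/3})$-competitive in sample size. The implied constant is absolute. The same ratio holds for the expected sample size as $\delta\to0$.*

**Proof:** *A worst-case bound.* This step adapts Fong's argument. Suppose $H_i$ is about to be sampled, with $N_i\ge\sqrt L$ and both of its half-widths at most $\eta\epsilon$. Then $I_i=\hat m_i-\epsilon$. For every $j\ne i$ we have $I_j\ge I_i$, and so

$$\ell_j\ge\hat m_j-\frac{\hat m_j-I_j}\gamma=I_j+\eta(\hat m_j-I_j)\ge\hat m_i-\epsilon+\eta\epsilon\ge u_i-\epsilon.$$

Thus (T1) would already have stopped the run. By proposition 3, every run ends within $O(L)$ samples for fixed $k$ and $\epsilon$, and the algorithm is PAO. It now suffices to prove an almost sure bound, because the bound in expectation follows by dominated convergence.

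*The counts on a fixed problem.* Let $H_1$ be the unique optimal hypothesis. Put $\theta=m_1-\epsilon$. For $j\ne1$, put $s_j=m_j-\theta>\epsilon$ and $y_j=\theta+2\eta s_j$. Let $s=\min_{j\ne1}s_j$, and define

$$a_1=\max_\pm\frac1{K^\pm(\nu_1,m_1\pm\eta s/3)},\qquad a_j=\frac1{K^-(\nu_j,y_j)}\quad(j\ne1).$$

We claim that $\limsup N_i/L\le a_i$ almost surely. Fix $a>a_i$, and suppose that for arbitrarily large $L$ hypothesis $H_i$ is selected when $N_i=\lceil aL\rceil$. At such a moment every hypothesis has at least $\sqrt L$ samples, so every empirical mean is within $o(1)$ of the true mean.

If $i\ne1$, proposition 3(c) gives $\ell_i\ge y_i$. Hence

$$I_i\ge m_i-\max\{\gamma(1-2\eta)s_i,\ \epsilon\}-o(1),$$

which exceeds $\theta$ by a positive constant. But $I_1\le\theta+o(1)$, so $H_i$ cannot be selected.

If $i=1$, proposition 3(c) places $\ell_1$ and $u_1$ within $\eta s/3$ of $m_1$. For each $j\ne1$ we then have $I_j\ge I_1\ge\theta-\gamma\eta s/3-o(1)$. Therefore

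$$\ell_j\ge m_j-\frac{s_j}\gamma-\frac{\eta s}3-o(1)\ge\theta+\frac{2\eta s}3-o(1)>u_1-\epsilon.$$

So (T1) would already have stopped the run. This proves the claim.

*Comparison with a certificate.* Let $n$ be any certificate, say for $H_g$, and put $S=\sum_in_i$. We show that $\sum_ia_i=O(S/\eta^2)$.

Let $H_r$ have the smallest mean among the hypotheses other than $H_g$. The interval $J=[m_g-\epsilon,m_r]$ is nonempty by (1), and its length is at most $s$. Let $y$ be the point of $J$ closest to $(1-\epsilon)/2$. Either $y+\epsilon=m_g$ or $1-y-\epsilon\ge1/4$. Likewise, either $y=m_r$ or $y\ge1/4$. By proposition 2(c), both $K^+(\nu_g,y+\epsilon)$ and $K^-(\nu_r,y)$ are at most $4s$. So (1) gives

$$1/s\le4S. \tag{6}$$

Next choose $x$ to satisfy the equality below. The inequalities then follow from (1):

$$K^+(\nu_g,x+\epsilon)=\frac1{2n_g},\qquad K^-(\nu_j,x)\ge\frac1{2n_j}\quad(j\ne g). \tag{7}$$

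In particular $x\in J$ and $x>\theta$.

Consider first $i\in\{1,g\}$, and let $V_i$ be the variance of $\nu_i$. By (7) and the bound on the length of $J$, one of $K^\pm(\nu_i,m_i\pm s)$ is at least $1/(2n_i)$. If $V_i\ge2s$, proposition 2(b) gives $V_i/s^2\le2n_i$. Otherwise (6) gives $V_i/s^2\le8S$. The thresholds defining $a_i$ are at distance at least $\eta s/3$ from $m_i$. So proposition 2(a) yields

$$a_i\le\frac{36V_i}{\eta^2s^2}+\frac{12}{\eta s}=O(S/\eta^2).$$

Now consider $j\notin\{1,g\}$. If $y_j\le\max\{x,0\}$, then $a_j\le2n_j$. Otherwise

$$0<y_j-x<2\eta s_j\le4\eta(m_j-y_j),$$

and proposition 8 applies. Its first alternative gives $a_j\le4n_j$. Its second gives $x\le\eta$ and $a_j\le8/(s_j\ln(1/\eta))$. In that case $1-x-\epsilon\ge1/4$, so (7) and proposition 2(c) give

$$\frac1{2n_g}\le4(x+\epsilon-m_g)\le4(x-\theta)<8\eta s_j.$$

Hence $a_j\le128\eta S/\ln(1/\eta)$. Summing over all hypotheses,

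$$\sum_ia_i=O\Big(\frac1{\eta^2}+\frac{k\eta}{\ln(1/\eta)}\Big)S=O\big((k/\ln k)^{2/3}\big)\,S.$$

Taking the infimum over certificates completes the proof. □

## 5 Implication for Sampling Cost

Theorem 7 already applies to the cost, but all the means in its problems are comparable. When the means can have different scales, index strategies lose more, and the best ratio can be found exactly.

### 5.1 The Equal Spending Strategy and its Cost

> **Equal Spending Strategy:** *The index of $H_i$ is the sum of its observed costs.*

**Theorem 10** *For every $k\ge2$ and $0<\epsilon\le1/2$, equal spending with the termination condition of section 3.2 is PAO and is $k$-competitive in cost. On each problem its expected cost is at most $(k+o(1))C^*L$ as $\delta\to0$.*

**Proof:** Before termination some hypothesis has fewer than $N_0$ samples, so the smallest index is below $N_0$. Hence no index ever exceeds $N_0+1=O(L)$. Since all means are positive, the run ends almost surely, and the algorithm is PAO.

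Let $T>C^*$, and take a certificate with $\sum_im_in_i<T$. Ignoring termination, consider the first moment at which every index is at least $TL$. Every index is then at most $TL+1$. By the strong law, $N_i/L\to T/m_i>n_i$. Proposition 3(c) shows that, for large $L$, the run has stopped by this moment.

So both the cost and the sum of the observations are almost surely at most $(kT+o(1))L$. The latter is always $O(L)$. Dominated convergence and Wald's identity give the bound in expectation. □

### 5.2 A Matching Lower Bound

To improve on the ratio $k$, an index must slightly favor a cheap hypothesis over a crowd of more expensive ones. Along a long chain of problems this preference compounds. We close the chain with three links whose losses do not depend on its length.

**Theorem 11** *Let $k\ge2$ and $1\le\rho<k$. There are $\epsilon_0>0$, $\pi_0>0$ and a finite family of problems with unique optima such that the following holds for $\epsilon\le\epsilon_0$ and all sufficiently small $\delta$. Every PAO index algorithm, on some member of the family, has cost above $\rho C^*L$ with probability at least $\pi_0$. If the algorithm is deterministic, its expected cost also exceeds $\rho C^*L$ on some member.*

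**Proof:** Choose $\alpha\in(0,1)$ with $k\alpha^2>\rho$. Put

$$M=6k^2,\qquad h=\frac1{5kM},\qquad A=\frac{3kM}\alpha,$$

and choose an integer $r\ge1$ with $9MA\alpha^r<(1-\alpha)h$. Let $\Lambda$ be a large number. In the construction, $o(1)$ refers to $\Lambda\to\infty$, and $\Lambda$ is fixed before $\delta$ tends to zero. Define

$$\beta_t=A\alpha^t/\Lambda,\qquad z_0=e^{-2\Lambda},\qquad z_{t+1}=z_t/\beta_t\qquad(0\le t\le r).$$

Every $z_t$ is $e^{-2\Lambda}\Lambda^{O(1)}$. Put $p=\Lambda^{-2}$, $w=e^{-\Lambda}$ and $\epsilon_0=z_0/\Lambda^2$.

We use the following laws and perturbations.

- For $0\le t\le r$, $D_t$ is the constant $z_t$. The law $D_t^+$ has mean $(1+2/\Lambda)z_{t+1}$ and comes from proposition 2(c).
- $X$ equals $h$ with probability $p$ and $z_{r+1}$ otherwise. In $X^-$ the probability $p$ is replaced by $z_{r+1}/\Lambda$, so its mean is at most $(1+1/\Lambda)z_{r+1}$.
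- $W$ is Bernoulli with mean $w$, and $W^-$ is Bernoulli with mean $z_0/2$.

| Law | Bound on KL | Quota | Quota × bound | Cost of filling the quota, divided by $L$ |
|---|---|---|---|---|
| $D_t$ | $(1+o(1))z_{t+1}$ | $\alpha/z_{t+1}$ | $\alpha+o(1)$ | $\ge\alpha\beta_t$ |
| $X$ | $(2+o(1))p\Lambda$ | $(1-\alpha)/(3p\Lambda)$ | $\frac23(1-\alpha)+o(1)$ | $\ge(1-\alpha)h/(3\Lambda)$ |
| $W$ | $(1+o(1))w\Lambda$ | $1/(2w\Lambda)$ | $\frac12+o(1)$ | $\ge1/(2\Lambda)$ |

The cycle is $D_0\to D_1\to\dots\to D_r\to X\to W\to D_0$. For each law in the cycle and each label $i$, the family contains one problem in which $H_i$ is the target and has that law. The other labels are assigned in any fixed way consistent with the next table.

| Type | Optimal hypothesis | Other $k-1$ hypotheses | Target | Decoys | Threshold $x$ |
|---|---|---|---|---|---|
| (a), for $t<r$ | $D_t$ | $D_{t+1}$ | $D_t$ | all the $D_{t+1}$'s | $(1-1/\Lambda)z_{t+1}$ |
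| (b) | $D_r$ | $X$ | $D_r$ | all the $X$'s | $z_{r+1}/2$ |
| (c) | $W$ | $X$ | one $X$ | the $W$ | $e^{-\Lambda/2}$ |
| (d) | $D_0$ | $W$ | one $W$ | the $D_0$ | $e^{-3\Lambda/2}$ |

There are $k(r+3)$ problems, and each has only one $\epsilon$-optimal hypothesis.

*The decoys are expensive.* We bound $C^*$ by (2), using proposition 2(a) and (d).

- In (a), the optimal hypothesis contributes $z_t/(x-z_t)=(1+o(1))\beta_t$, and the others contribute at most $k\Lambda z_{t+1}=o(\beta_t)$. Filling all $k$ quotas costs at least $k\alpha^2\beta_tL>\rho C^*L$.
- In (b), the contributions are $(2+o(1))\beta_r$ and $O(kp)=o(\beta_r)$. So $C^*\le3\beta_r$.
- In (c), $W$ contributes $O(w/x)=O(e^{-\Lambda/2})$, and $K^-(X,x)\ge(\frac12-o(1))p\Lambda$. So $C^*\le2kh/\Lambda$.
- In (d), $D_0$ contributes $O(e^{-\Lambda/2})$, and $K^-(W,x)\ge(\frac12-o(1))w\Lambda$. So $C^*\le2k/\Lambda$.

By the choices of $r$, $h$ and $A$ respectively, filling the quota of a single decoy in (b), (c) or (d) costs more than $MC^*L$.

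*Some quota must be filled.* In (a), (c) and (d), replacing the target by its perturbation makes the original answer wrong. Proposition 4 shows that a run that stops fills the target's quota, except with probability vanishing as $\delta\to0$.

In (b), fix one decoy and perturb both it and the target. Since $\alpha+\frac23(1-\alpha)<1$, proposition 4 shows in the same way that one of these two fills its quota.

*The cycle cannot be ordered.* Use one stream for each pair of a label and a law. Run the algorithm on all the problems with these streams and a common seed. Call a run *cheap* if it costs at most $\rho C^*L$ in type (a), or at most $MC^*L$ in the other types.

Suppose all runs are cheap and none of the exceptional events above occurs. Then in every problem the target fills its quota and some decoy does not. By proposition 6, for each pair of a label and a law in the cycle, another such pair has a strictly larger quota key. This is impossible in a finite totally ordered set. So the probability that all runs are cheap tends to zero with $\delta$, uniformly over PAO index algorithms.

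Since $\rho<M$, the first assertion follows with $\pi_0=1/(2k(r+3))$.

Finally, suppose a deterministic algorithm has expected cost at most $\rho C^*L$ on every member. Its runs of type (a) are deterministic, so they are cheap. By Markov's inequality, each of the other $3k$ runs fails to be cheap with probability at most $\rho/M<1/(6k)$. Then all runs are cheap with probability at least $1/2$, a contradiction for small $\delta$. □

## 6 Related Work

The $\gamma$-IE family and the negative-utility objective studied here are from Fong (1995), who built on the interval estimation strategy of Kaelbling (1993). Inflated confidence bounds reappear in lil'UCB (Jamieson et al 2014) and in UCB$_\alpha$ (Degenne et al 2019). Their guarantees are stated in terms of gaps and a common sub-Gaussian parameter, and at high confidence they match the Gaussian optimum up to constants. Theorem 7 shows that no refinement of the index gives a corresponding guarantee against the optimum for bounded laws.

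The benchmark is the change-of-measure program of Chernoff (1959) and Garivier & Kaufmann (2016). It has been extended to several correct answers (Degenne & Koolen 2019), to nonparametric classes (Agrawal et al 2020), and to sampling costs (Kanarios et al 2024). For exact selection among bounded laws with distinct means, the top-two algorithms of Jourdan et al (2022) come within a factor of two of the optimal sample size. They compare challengers with a leader, so they are not index algorithms.

Proposition 3 follows the methods of Agrawal et al and Jourdan et al. Its factor $N+1$ is the universal portfolio bound (Cover & Ordentlich 1996), which Orabona & Jun (2024) use for confidence sequences. Proposition 4 is the argument of Lai & Robbins (1985). Empirical-likelihood indices were studied for regret by Cappé et al (2013) and Garivier et al (2022). The running maximum in proposition 6 is the device behind Weber's (1992) proof of the Gittins index theorem. Li et al (2025) use a related boundary-crossing analysis for selection.

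The closest negative result we know is that of Gore & Kalyanakrishnan (2026). They show that indices depending only on an arm's own history, without access to time, cannot achieve optimal regret. Their proof also transfers the behavior of a few arms from one problem to another. Our indices know $\delta$ in advance, and our conclusions are matching upper and lower bounds for selection. Lattimore & Szepesvári (2017) show that optimism can fail in linear bandits, where one arm carries information about another. In our problems the hypotheses are unrelated.

## 7 Conclusion

We determined how far index strategies can go in distribution-free hypothesis selection at high confidence and small tolerance. (1) Their best competitive ratio in sample size is $\Theta((k/\ln k)^{2/3})$. (2) This order is attained by a version of $\gamma$-IE in which $\gamma$ approaches $1$ as $k$ grows, which agrees with Fong's observation that many hypotheses favor exploitation. (3) Their best competitive ratio in cost tends to exactly $k$ as the tolerance shrinks, so no index improves on equal spending in the worst case.

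These results do not cover scores that use the global time or other hypotheses' data. The problems that give the exact constant in (3) have very small means. For the expected cost of randomized index algorithms, our bounds place the best ratio between $\Omega((k/\ln k)^{2/3})$ and $k$, and its value remains open.

## References

Agrawal, S., Juneja, S., & Glynn, P. (2020). Optimal δ-Correct Best-Arm Selection for Heavy-Tailed Distributions. In *ALT 2020*.

Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., & Stoltz, G. (2013). Kullback–Leibler Upper Confidence Bounds for Optimal Sequential Allocation. *Annals of Statistics*, 41(3).

Chernoff, H. (1959). Sequential Design of Experiments. *Annals of Mathematical Statistics*, 30(3).

Cover, T. M. & Ordentlich, E. (1996). Universal Portfolios with Side Information. *IEEE Transactions on Information Theory*, 42(2).

Degenne, R. & Koolen, W. M. (2019). Pure Exploration with Multiple Correct Answers. In *NeurIPS 2019*.

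Degenne, R., Nedelec, T., Calauzènes, C., & Perchet, V. (2019). Bridging the Gap between Regret Minimization and Best Arm Identification, with Application to A/B Tests. In *AISTATS 2019*.

Fong, P. W. L. (1995). A Quantitative Study of Hypothesis Selection. In *ICML 1995*.

Garivier, A., Hadiji, H., Ménard, P., & Stoltz, G. (2022). KL-UCB-Switch: Optimal Regret Bounds for Stochastic Bandits from Both a Distribution-Dependent and a Distribution-Free Viewpoints. *Journal of Machine Learning Research*, 23.

Garivier, A. & Kaufmann, E. (2016). Optimal Best Arm Identification with Fixed Confidence. In *COLT 2016*.

Gore, A. & Kalyanakrishnan, S. (2026). Local Indices Are Not Enough: Synchrony and Global Information in Bandit Algorithms. arXiv:2611.33056.

Honda, J. & Takemura, A. (2010). An Asymptotically Optimal Bandit Algorithm for Bounded Support Models. In *COLT 2010*.

Jamieson, K., Malloy, M., Nowak, R., & Bubeck, S. (2014). lil'UCB: An Optimal Exploration Algorithm for Multi-Armed Bandits. In *COLT 2014*.

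Jourdan, M., Degenne, R., Baudry, D., de Heide, R., & Kaufmann, E. (2022). Top Two Algorithms Revisited. In *NeurIPS 2022*.

Kaelbling, L. P. (1993). *Learning in Embedded Systems.* MIT Press.

Kanarios, K., Zhang, Q., & Ying, L. (2024). Cost Aware Best Arm Identification. arXiv:2402.16710.

Lai, T. L. & Robbins, H. (1985). Asymptotically Efficient Adaptive Allocation Rules. *Advances in Applied Mathematics*, 6.

Lattimore, T. & Szepesvári, C. (2017). The End of Optimism? An Asymptotic Analysis of Finite-Armed Linear Bandits. In *AISTATS 2017*.

Li, Z., Fan, W., & Hong, L. J. (2025). UCB for Large-Scale Pure Exploration: Beyond Sub-Gaussianity. arXiv:2511.22273.

Orabona, F. & Jun, K.-S. (2024). Tight Concentrations and Confidence Sequences from the Regret of Universal Portfolio. *IEEE Transactions on Information Theory*, 70(1).

Weber, R. (1992). On the Gittins Index for Multiarmed Bandits. *Annals of Applied Probability*, 2(4).
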